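# On the Futility of Statics: Repeated Auctions with Public Bids under Principal Pessimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balseiro, Kim and Russo showed that a seller facing one buyer minimizes worst-case regret by repeating a single-round mechanism. The regret is $1/e$ per round, even if the buyer plays the best response that is worst for the seller. We show that repetition is no longer optimal with two buyers, and we determine asymptotically how much it loses.

We consider $n$ buyers with independent values in $[0,1]$, public messages, bounded payments and participation that is voluntary in each of $T$ rounds. Revenue regret is evaluated at the worst approximate equilibrium. The buyers' total tolerance is $o(T)$ and exceeds a constant that does not depend on $T$.

Every repeated single-round mechanism has long-run regret at least $r_n$ per round, where $n(\ln(1/r_n)-1+r_n)=r_n$. We construct a mechanism that matches this bound as $n\to\infty$, so the best static regret per round is $1-(\sqrt2+o(1))/\sqrt n$. Dynamic mechanisms achieve $1/e$ for every $n$.

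## 1 Introduction

This paper studies how far the futility theorem of Balseiro et al. (2021) extends. That theorem says that, in a broad class of single-agent games, repeating one single-round mechanism is minimax optimal. Theorem EC.8 of its electronic companion (Balseiro et al., 2019) keeps the conclusion under *principal pessimism*, where the agent plays the best response least favorable to the principal. For selling one good per round, the minimax regret is $T/e$ in both cases. Additional buyers do no harm in a single round: a second-price auction with a random reserve has regret $1/e$ for any number of them (Koçyiğit et al., 2024).

We prove that the pessimistic theorem fails for two or more buyers whose messages are public and who play an approximate equilibrium. Our main result is an asymptotically sharp bound on the performance of all static mechanisms, whether or not they are direct or incentive compatible.

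Section 2 sets up the model. Section 3 proves a lower bound for every $n$ and gives a construction that matches it for large $n$. Section 4 compares these bounds with the value of dynamic mechanisms. Section 5 treats time-varying rules, welfare and the credibility of threats. Section 6 discusses earlier work and the limits of the results.

## 2 Principal Pessimism with Multiple Buyers

The principal has one good in each of $T$ rounds. An outcome gives the good to at most one buyer and charges each buyer a payment in $[-B,B]$, where $B\ge1$ is fixed. A buyer with value $\theta_i\in[0,1]$, allocation $x_i$ and payment $p_i$ has utility $\theta_ix_i-p_i$. Utilities are summed over rounds, and the principal maximizes revenue.

An *environment* consists of priors $\Pi_1,\dots,\Pi_n$ over value distributions. The buyers know these priors and the principal does not. Distributions $F_i\sim\Pi_i$ are drawn independently, and buyer $i$ learns $F_i$. In each round he privately draws a value from $F_i$, independently of everything else. Priors, distributions, message sets and the principal's lotteries are all finitely supported or finite, so equilibria exist.

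A *dynamic mechanism* collects simultaneous messages in Rounds $0,1,\dots,T$. In each round $t\ge1$ it chooses an outcome, possibly at random, as a function of the history. We impose the following throughout.

**Assumption 1.**

(i) *Messages and outcomes become public at the end of each round.*

(ii) *In each round $t\ge1$, each buyer has a message PASS under which his allocation and payment in that round are zero.*

A *static mechanism* $S^{\times T}$ applies the same single-round mechanism $S$ to the messages of each round $t\ge1$. The message sets of $S$ are arbitrary finite sets, and $S$ may depend on $T$.

A strategy profile is a *$\Delta$-equilibrium* if no buyer can raise his expected total utility by more than $\Delta$. We use the first-best benchmark, as in Section EC.4.1 of the companion. For a mechanism $A$, define
$$\operatorname{Regret}(A,T,\Delta)=\sup_{\Pi}\ \sup_{\Delta\text{-equilibria}}\ \mathbb E\left[\sum_{t=1}^T\Big(\max_i\theta_{i,t}-\sum_i p_{i,t}\Big)\right].$$
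Let $\operatorname{Regret}^{\sf st}(T,\Delta)$ and $\operatorname{Regret}^{\sf dyn}(T,\Delta)$ be the infima over static and dynamic mechanisms. Finally, put
$$D=3nB,\qquad \Delta_0=(4n+5)D.$$
The tolerance $\Delta_0$ is a total over all rounds and does not grow with $T$.

## 3 Minimax Regret of Static Mechanisms

We bound the static minimax regret from both sides. Let $r_n$ be the unique solution in $(0,1)$ of
$$n\left(\ln\frac1r-1+r\right)=r. \tag{1}$$
The expression in parentheses equals $\int_r^1(\theta-r)\theta^{-2}\,d\theta$, which is at least $(1-r)^2/2$. Hence $r_n\ge1-\sqrt{2/n}$. The sequence is strictly increasing:

| $n$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| $r_n$ | $1/e$ | 0.464 | 0.520 | 0.676 | 0.874 |

**Theorem 1.** *Under Assumption 1, for all $n$, all $T$ and all $\Delta\ge\Delta_0$,*
$$\operatorname{Regret}^{\sf st}(T,\Delta)\ge r_nT-\Delta_0.$$
*The bound holds even if values are constant over time and commonly known among the buyers.*

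**Theorem 2.** *For every $\zeta>0$ and all sufficiently large $n$, there is a single-round mechanism $S$, with payments in $[0,1]$, such that in the independent-values model of Section 2,*
$$\operatorname{Regret}(S^{\times T},T,\Delta)\le\left(1-\frac{\sqrt2-\zeta}{\sqrt n}\right)T\qquad\text{whenever }\Delta\le T/n^4.$$

Let $T\to\infty$ with $\Delta_0\le\Delta=o(T)$, and then let $n\to\infty$. The two theorems give a static minimax regret per round of
$$1-\frac{\sqrt2+o(1)}{\sqrt n}.$$

The square root has a simple explanation. Buyers who do not want the good can deter a buyer who does, by threatening to compete with him later. To collect revenue $s$ despite such threats, the mechanism must guarantee him a utility of about $s^2/2$ whatever the others do. All $n$ guarantees must be honored when everyone wants the good, so $ns^2/2\lesssim1$.

Reserving a $1/n$ share for each buyer would earn at most $1/n$ from a lone buyer. Our construction instead offers each buyer a share of order $1/\sqrt n$ and compensates him when the good is overbooked. The difficulty is to keep the buyers from overbooking it on purpose.

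### 3.1 Proof of Theorem 1

The proof has three steps. We first identify outcomes that threats can sustain. We then show that low regret forces each buyer's minmax utility to be large, and finally we add these utilities up.

**Step 1.** Fix a single-round mechanism $S$. For a distribution $\mu$ over message profiles, let $x_i(\mu)$ and $p_i(\mu)$ be buyer $i$'s expected allocation and payment, and let $P(\mu)=\sum_ip_i(\mu)$. His minmax utility is
$$g_i(\theta_i)=\min_{\alpha_{-i}}\max_{m_i}\ \{\theta_ix_i(m_i,\alpha_{-i})-p_i(m_i,\alpha_{-i})\},$$
where the other buyers mix independently. The function $g_i$ is nondecreasing, and PASS makes it nonnegative.

Call $\mu$ *enforceable* at a value profile $\theta$ if $\theta_jx_j(\mu)-p_j(\mu)\ge g_j(\theta_j)$ for all $j$. Every Nash equilibrium of the single-round game with known values $\theta$ is enforceable.

The next lemma is a version of the folk theorem. We allow the mechanism to vary over time, for use in Section 5.

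**Lemma 3.** *Suppose that $S_t$ is used in Round $t$, that values are constant at a commonly known profile $\theta$, and that $\mu_t$ is enforceable at $\theta$ in $S_t$. Then some $\Delta_0$-equilibrium has revenue at most $\sum_tP(\mu_t)+\Delta_0$.*

*Proof.* We use the following theorem of Bárány and Grinberg (1981). If $C_1,C_2,\dots$ are subsets of the unit ball of a norm on $\mathbb R^k$ and $0\in\operatorname{conv}C_t$ for all $t$, then there are $c_t\in C_t$ all of whose partial sums have norm at most $2k$.

Let $z_t(m)\in\mathbb R^{n+1}$ list the buyers' expected utilities and the revenue at message profile $m$ in $S_t$. Each coordinate ranges over an interval of length at most $D$. Apply the theorem, in the sup norm, to the sets $\{(z_t(m)-z_t(\mu_t))/D\}_m$. We obtain a schedule $m_1,\dots,m_T$ such that, on every interval of rounds, $\sum z_t(m_t)$ and $\sum z_t(\mu_t)$ differ by at most $4(n+1)D$ in each coordinate.

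The buyers follow this schedule. If buyer $j$ alone is the first to depart from it, the others minmax him in every later round. They can do so because messages are public.

Buyer $j$ gains at most $D$ in the round in which he departs. In each later round he gets at most his minmax utility, which is at most his utility under $\mu_t$. His total gain is therefore at most $D+4(n+1)D=\Delta_0$. The revenue bound follows from the last coordinate. $\square$

**Step 2.** Let $r$ satisfy $\operatorname{Regret}(S^{\times T},T,\Delta)+\Delta_0<rT$. It suffices to show $r\ge r_n$, so assume $r<1$. By Lemma 3,
$$P(\mu)>\max_j\theta_j-r\quad\text{whenever $\mu$ is enforceable at $\theta$.} \tag{2}$$
A Nash equilibrium at the all-zero profile has $p_j\le0$ for every $j$, so (2) gives $r>0$.

Fix a buyer $i$. From now on $\theta$ is a scalar, and we consider the profile in which $i$ has value $\theta$ and everyone else has value $0$. Define the compact convex set
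$$K_i=\{(x_i(\mu),p_i(\mu)):\ -p_j(\mu)\ge g_j(0)\text{ for all }j\ne i\},$$
and let $U_i(\theta)=\max_{(x,p)\in K_i}(\theta x-p)$. The following hold:

- (a) $K_i$ contains a point with $p\le0$, given by a Nash equilibrium at the all-zero profile.
- (b) $U_i(\theta)\ge g_i(\theta)$, by considering a Nash equilibrium at the profile above.
- (c) If $(x,p)\in K_i$ and $\theta x-p\ge g_i(\theta)$, then the corresponding $\mu$ is enforceable. Its revenue is at most $p$, because the other buyers pay at most $0$.

By (2), every point as in (c) has $p>\theta-r$.

We now cap the payment. Define
$$V(\theta)=\max\{\theta x-p:\ (x,p)\in K_i,\ p\le1-r\}.$$
This function is convex and Lipschitz, and it is nonnegative by (a).

We claim that every maximizer has $p\ge\theta-r$. This is immediate if $p=1-r$. If $p<1-r$, the point is a local maximum of a linear function on the convex set $K_i$, and hence a global one. Its value is then $U_i(\theta)\ge g_i(\theta)$, so (c) applies.

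Wherever $V$ is differentiable, a maximizer has $x=V'(\theta)$ and $p=\theta V'(\theta)-V(\theta)$. Thus $(V(\theta)/\theta)'\ge(\theta-r)/\theta^2$ almost everywhere. Integrating over $[r,1]$ gives $V(1)\ge\ln(1/r)-1+r$.

Moreover, $V(1)<g_i(1)$. Otherwise (c) would apply to the maximizer at $\theta=1$ and give $p>1-r$, violating the cap. Therefore
$$g_i(1)>\ln(1/r)-1+r\qquad\text{for every }i. \tag{3}$$

**Step 3.** Let $\mu$ be a Nash equilibrium at the all-one profile. It is enforceable, so (2) gives $P(\mu)>1-r$. Hence
$$\sum_ig_i(1)\le\sum_ix_i(\mu)-P(\mu)<r.$$
Together with (3), this yields $n(\ln(1/r)-1+r)<r$. The left side is decreasing in $r$, so $r>r_n$. $\square$

### 3.2 Proof of Theorem 2

We first define an offer that compensates rationed buyers, and then combine three such offers. The third offer raises the revenue we need unless buyers can profit from overbooking it. The first two ensure that, when enough buyers could profit in this way, revenue is high anyway.

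**Step 1.** An *offer* has a depth $d$, a slope $\lambda$ and a capacity $c$. Each buyer submits a level $y_i\in[0,d]$. Let $\kappa=\min\{1,c/(\lambda\sum_jy_j)\}$, with $\kappa=1$ if all levels are zero. The offer is *rationed* if $\kappa<1$, in which case it sells exactly $c$. Buyer $i$'s allocation probability and payment are
$$x_i=\kappa\lambda y_i,\qquad p_i=(1-d+y_i)x_i-\tfrac12\lambda y_i^2.$$
With $z_i=\theta_i-(1-d)$, his utility is $\frac12\lambda y_i^2+(z_i-y_i)x_i$. Call $\frac12\lambda(z_i^+)^2$ his *guarantee*. The following hold:

- (i) The level $y_i=z_i^+$ gives him his guarantee, whatever the others do. Any smaller level gives him at least $\frac12\lambda y_i^2$.
- (ii) If the offer is not rationed, his utility is at most his guarantee minus $\frac12\lambda(z_i^+-y_i)^2$.
- (iii) If $y_i>0$, his unit price $\pi_i=p_i/x_i$ satisfies
$$0\le1-\pi_i=d-y_i+\frac{y_i}{2\kappa}\le\max\Big\{d,\frac d{2\kappa}\Big\}\le\max\Big\{d,\frac{n\lambda d^2}{2c}\Big\}.$$

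**Step 2.** Fix $\eta\in(0,1/10)$ with $\sqrt{2(1-5\eta)}>\sqrt2-\zeta$, and put $s=\sqrt{2(1-5\eta)/n}$. All statements below are for $n$ sufficiently large in terms of $\eta$ and $\zeta$. The mechanism $S$ runs three offers at once and adds their allocations and payments.

| Offer $k$ | depth $d_k$ | slope $\lambda_k$ | capacity $c_k$ |
|---|---|---|---|
| 1 | $1-\eta$ | $\eta/n$ | $\eta$ |
| 2 | $n^{-1/3}$ | $\eta n^{-1/3}$ | $\eta$ |
| 3 | $s$ | $1$ | $1-2\eta$ |

The capacities sum to one. Levels are restricted to multiples of $n^{-4}$, and PASS is the message with three zero levels.

Offer 1 is never rationed, and its unit prices are at least $\eta$. The quantity $n\lambda d^2/(2c)$ equals $1/2$ for Offer 2 and $(1-5\eta)/(1-2\eta)\le1-3\eta$ for Offer 3. By (iii), unit prices in these two offers are at least $3\eta$.

Fix an environment and a $\Delta$-equilibrium. Expectations below refer to a uniformly random round, in which the buyers' values are independent. Let $W_k$ and $G_k$ be the buyers' total utility and total guarantee in Offer $k$. Let $Q$ be the total allocation and $P$ the revenue. Then
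$$P\ge\eta Q,\qquad W_1\le G_1,$$
and the total utility from any collection of offers is at most $Q\le1$.

Each buyer can round $z_i^+$ down in every offer and every round. By (i), he then falls short of each guarantee by at most $n^{-4}$. Summing the equilibrium conditions for these deviations and using $\Delta\le T/n^4$, we get
$$\mathbb E[W_1+W_2+W_3]\ge\mathbb E[G_1+G_2+G_3]-4n^{-3}. \tag{4}$$
This is the only property of equilibrium that we use.

**Step 3.** Let $N_1$ count the buyers with $\theta_i\ge2\eta$, and let $N_2$ count those with $\theta_i\ge1-d_2/2$. Define the events
$$E_1=\{N_1\le2n^{0.55}\},\qquad E_2=\{N_2\le2n^{0.4}\}.$$
We prove two claims, which hold for every message profile:

- (A) On $E_1$, we have $W_2\le G_2$ and $W_2+W_3\le d_2Q$.
- (B) On $E_1\cap E_2$, if Offer 3 is rationed then $W_3\le0$.

Suppose that $E_1$ holds and that Offer $k\in\{2,3\}$ is rationed with $W_k>0$. Let $q$ be the quantity it sells to the buyers counted by $N_1$. They gain at most $1-\eta$ per unit, and the other buyers lose at least $\eta$ per unit. Thus $0<W_k\le q-\eta c_k$, and
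$$\eta c_k<q\le2n^{0.55}\kappa\lambda_kd_k. \tag{5}$$

For $k=2$ this is impossible, since $\lambda_2d_2=\eta n^{-2/3}$. So either Offer 2 is not rationed or $W_2\le0$. In both cases, (ii) and (iii) show that $W_2\le G_2$ and that $W_2$ is at most $d_2$ times the quantity Offer 2 sells.

For $k=3$, inequality (5) gives $s/(2\kappa)\le n^{0.55}s^2/(\eta c_3)=O(n^{-0.45})$, which is at most $d_2/4$. Also $s\le d_2/4$. By (iii), whether or not Offer 3 is rationed,
$$\text{on $E_1$, if $W_3>0$ then all unit prices in Offer 3 are at least $1-d_2/4$.} \tag{6}$$
Hence $W_3$ is at most $d_2/4$ times the quantity Offer 3 sells. This proves (A).

For (B), suppose that Offer 3 is rationed and $W_3>0$. By (6), the buyers counted by $N_2$ gain at most $d_2/4$ per unit, and the others lose at least $d_2/4$ per unit. The first group receives at most $2n^{0.4}s<c_3/2$ in total. So $W_3<0$, a contradiction.

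**Step 4.** We distinguish three cases. We use the Chernoff bound that a sum of independent indicators with mean at most $M$ exceeds $2M$ with probability at most $e^{-M/3}$.

*Case 1: $\mathbb EN_1\ge n^{0.55}$.* Since $G_1\ge N_1\eta^3/(2n)$, inequality (4) gives
$$\mathbb EP\ge\eta\,\mathbb EQ\ge\eta\left(\tfrac12\eta^3n^{-0.45}-4n^{-3}\right)\ge s.$$
The regret per round is at most $1-s$.

*Case 2: $\mathbb EN_1<n^{0.55}$ and $\mathbb EN_2\ge n^{0.4}$.* Here $E_1$ fails with probability at most $n^{-3}$, and $G_2\ge N_2\eta/(8n)$. By (A), (4) and $W_1\le G_1$,
$$d_2\,\mathbb EQ\ge\mathbb E[W_2+W_3]-n^{-3}\ge\tfrac18\eta n^{-0.6}-5n^{-3}.$$
Thus $\mathbb EP=\Omega(n^{-4/15})$, which exceeds $s$. The regret per round is again at most $1-s$.

*Case 3: $\mathbb EN_1<n^{0.55}$ and $\mathbb EN_2<n^{0.4}$.* Here $E_1\cap E_2$ fails with probability at most $2n^{-3}$. In Offer 3, let $Z=\max_iz_i^+$ and $Y=\max_iy_i$. On $E_1\cap E_2$,
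$$\sum_k(G_k-W_k)\ge G_3-W_3\ge\tfrac12\big((Z-Y)^+\big)^2.$$
The first inequality uses (A). The second follows from (ii) if Offer 3 is not rationed, and from (B) and $G_3\ge Z^2/2$ if it is. Outside the event, the left side is at least $Z^2/2-1$. Therefore (4) gives $\mathbb E[((Z-Y)^+)^2]\le12n^{-3}$, and so $\mathbb E[Z-Y]\le4n^{-3/2}$.

We always have $P\ge Y-s^2$. Indeed, if Offer 3 is not rationed, it sells at least $Y$ at unit prices of at least $1-s$. If it is rationed, it earns at least $3\eta c_3\ge s\ge Y$. Since $\max_i\theta_i\le1-s+Z$, we conclude that
$$\mathbb E[\max_i\theta_i-P]\le1-s+s^2+4n^{-3/2}\le1-s+6/n.$$

In all three cases, the theorem follows from the choice of $\eta$. $\square$

## 4 Comparison with Dynamic Mechanisms

To measure what repetition loses, we need the dynamic value under the same assumptions. The following proposition supplies it. Its proof, in Appendix A, adapts the linking idea of Jackson and Sonnenschein (2007) and the report tests of Escobar and Toikka (2013).

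**Proposition 4.** *In the model of Section 2, for all $n$, $T\ge2$ and $\Delta\ge0$,*
$$\frac Te\le\operatorname{Regret}^{\sf dyn}(T,\Delta)\le\Big(\frac1e+6n\,\xi^{1/3}\Big)T,\qquad\text{where }\xi=\frac\Delta T+O\Big(n\sqrt{\tfrac{\ln(nT)}T}\Big).$$
*For $n=1$, a static mechanism attains the upper bound.*

For fixed $n\ge2$ and $\Delta_0\le\Delta=o(T)$, dynamics therefore save at least $(r_n-1/e)T-o(T)$. For $n=1$ they save only $o(T)$, so the tolerance alone does not create the gap. Participation does not create it either, because both classes of mechanisms must offer PASS in every round.

## 5 Extensions

We extend the results in three directions. First, we let the rules change over time and use short histories. Second, we consider welfare. Third, we make the threats approximately credible.

### 5.1 Time-Varying Rules and Short Memory

Suppose $L$ divides $T$. A mechanism *restarts every $L$ rounds* if the outcomes in each consecutive block of $L$ rounds depend only on that block's messages and on fresh randomness. Different blocks may use different rules. The case $L=1$ covers every schedule of auctions fixed in advance.

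**Theorem 5.** *Under Assumption 1, if $A$ restarts every $L$ rounds and $\Delta\ge L\Delta_0$, then*
$$\operatorname{Regret}(A,T,\Delta)\ge\left(1-\sqrt{\frac{2(1+\ln n)}n}\right)T-L\Delta_0.$$
*If all blocks use the same rule, the regret is at least $r_nT-L\Delta_0$.*

With many buyers and a tolerance of $L\Delta_0=o(T)$, every such mechanism loses almost all of the first-best revenue in the worst case. We give the proof in Appendix B.1.

### 5.2 Welfare Maximization

Replace revenue by welfare, $\sum_i\theta_ix_i$, in the definition of regret. With one buyer the problem is trivial, since the good can be given away (Theorem EC.2 of the companion).

Let $r_n^{\sf W}\in[0,1)$ solve $n(1-r+r\ln r)=1$. Then $r_1^{\sf W}=0$, $r_2^{\sf W}\approx0.187$ and $r_n^{\sf W}\ge1-\sqrt{2/n}$.

**Theorem 6.** *For welfare regret in the model of Section 2, the following hold:*

1. *If $S$ has nonnegative expected revenue at every message profile and $\Delta\ge\Delta_0$, then $S^{\times T}$ has regret at least $r_n^{\sf W}T-\Delta_0$.*
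2. *The mechanism of Theorem 2 satisfies the bound of that theorem, under the same conditions.*
3. *With $\xi$ as in Proposition 4, some dynamic mechanism has regret at most $7n\xi^{1/3}T$ and pays total subsidies of at most $n\xi^{1/3}T$.*

The constant $\sqrt2$ is therefore also sharp for welfare among static mechanisms that run no deficit. The comparison with dynamics is slightly uneven here, because Part 3 uses small subsidies that Part 1 excludes. The proof is in Appendix B.2.

### 5.3 Credible Threats

The equilibria behind Theorem 1 can be made optimal within $4\Delta_0\sqrt T$ after every history. In Lemma 3, end each punishment after $\lceil\sqrt T\rceil$ rounds and return to the schedule. Ignore simultaneous departures and departures during a punishment.

The equilibrium path is unchanged. A buyer gains at most $D\lceil\sqrt T\rceil$ during a punishment that is already under way. He can start at most $\sqrt T+1$ further punishments. Each gains him at most $\Delta_0$, by the interval bound in the lemma.

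## 6 Connections to Collusion and Repeated Implementation

We now relate the results to earlier work. The constant $1/e$ and the random price that attains it are due to Bergemann and Schlag (2008). The use of constant values to reduce a multi-round problem to a single round comes from Balseiro et al. (2021). Lemma 3 follows the folk-theorem arguments of Aumann and Shapley (1994) and, for finite horizons, Radner (1980).

Collusion in standard repeated auctions is well known (Aoyagi, 2003; Skrzypacz and Hopenhayn, 2004). Abdulkadiroğlu and Chung (2003) design auctions against tacit collusion under a known prior. Chassang and Ortner (2019) show that restricting bids can weaken a cartel by limiting its punishments, and the compensation in Theorem 2 has the same purpose. We know of no earlier result that identifies, even asymptotically, the best worst-equilibrium regret over all repeated single-round mechanisms.

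Lee and Sabourian (2011) and Renou and Tomala (2015) use history-dependent mechanisms to control all equilibria when the type process is known. Closest in method are the guaranteed-utility mechanisms of Csóka et al. (2024) and their prior-free versions in Csóka (2025). These papers bound equilibrium performance through utilities that each agent can secure, as we do in (4). Csóka (2025) also bounds guarantees by summing them at a symmetric profile, as we do in Step 3 of Section 3.1. Those mechanisms are dynamic and aim at efficiency. Our additions are inequality (3), which shows that every low-regret static mechanism must provide large guarantees, and a static construction that attains the resulting limit asymptotically.

Several questions remain open. The lower bounds need public messages and a positive tolerance, so they do not cover concealed bids or exact equilibria of the finite-horizon game. Theorem 2 and Proposition 4 use independence across buyers. We have not determined the static value for any fixed $n\ge2$, nor whether the logarithm in Theorem 5 is necessary.

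## A Additional Materials for Section 4

*Proof of Proposition 4.* The lower bound is the single-agent argument of Balseiro et al. (2021). Give all buyers except the first the value $0$. Give the first a constant value, drawn with $\Pr(\theta\ge z)=1/(ez)$ for $z\in[1/e,1]$ and rounded down to a fine grid.

Take an exact equilibrium of any mechanism. The other buyers pay at most $0$ in expectation. The first buyer's time-averaged allocation and payment form an incentive compatible and individually rational single-round mechanism. Such a mechanism earns no more than the best posted price (Myerson, 1981), which here earns at most $1/e$. The mean value tends to $2/e$ as the grid is refined, so the regret is at least $T/e$.

For the upper bound, set
$$b=\sqrt{2T\ln(2nT(T+1))},\quad \beta=n(b+1+\sqrt T),\quad \xi=\frac{\Delta+2\beta+3}T,\quad\gamma=\xi^{1/3}.$$
If $\xi>1$, a mechanism that never trades meets the bound. Assume therefore that $\xi\le1$.

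**Step 1.** We define a single-round auction with bids in $\mathcal A=\{0,1/T,\dots,1\}$.

- With probability $1-\gamma$, draw a reserve with density $1/\rho$ on $[1/e,1]$ and round it up to the grid. The highest bidder, with ties broken by index, wins if he meets the reserve. He pays the least bid with which he would have won.
- With probability $\gamma$, choose a uniformly random buyer and a uniformly random price in $\mathcal A\setminus\{0\}$. He buys at that price if his bid meets it.

At a bid profile $a$, the expected revenue is at least $\max_ia_i-1/e-\gamma$.

In every realization, buyer $i$ faces a threshold price $\tau_i$ that is a positive multiple of $1/T$ and does not depend on his bid. His best possible utility is $w_i(\theta_i,a_{-i})=\mathbb E(\theta_i-\tau_i)^+$, and he attains it by rounding his value down. This function is linear in $\theta_i$ between grid points. Summing over the prices in the second branch shows that a bid $a_i$ falls short of it by at least
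$$\frac\gamma{2n}\big((|\theta_i-a_i|-1/T)^+\big)^2. \tag{7}$$

**Step 2.** We define the dynamic mechanism. In Round 0, each buyer $j$ announces a distribution $q_j$ on $\mathcal A$ whose probabilities are multiples of $1/(T(T+1))$. In each later round, the auction is run on *effective bids* $a_t$:

- An unsuspended buyer's effective bid is his submitted bid, with PASS counted as $0$. He also receives a bonus $\gamma$ unless he passes.
- A suspended buyer's effective bid is a fresh draw from $q_j$. He receives and pays nothing. If his effective bid wins, the good is withheld.

Let $\mathcal H$ consist of the at most $n(T+1)$ functions $a\mapsto w_i(\theta,a_{-i})$ with $i\le n$ and $\theta\in\mathcal A$. For $h\in\mathcal H$, let $h_j(a)$ be the expectation of $h$ when coordinates $j+1,\dots,n$ are redrawn independently from the announcements. Thus $h_n=h$, and $h_0$ is constant. Put
$$Z_{j,h}(t)=\sum_{t'\le t}\big(h_j(a_{t'})-h_{j-1}(a_{t'})\big).$$
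Buyer $j$ is suspended permanently once $|Z_{j,h}(t)|>b$ for some $h$. If $n=1$, these sums vanish and the mechanism is static.

**Step 3.** We show that a buyer can hardly influence the competition he faces. Fix any strategy profile, and condition on the distributions and announcements.

After $j$ is suspended, the increments of $Z_{j,h}$ are martingale differences bounded by $1$. Hence $\mathbb E|Z_{j,h}(T)|\le b+1+\sqrt T$. Summing over $j$ gives $\mathbb E|\sum_th(a_t)-Th_0|\le\beta$.

The function $\bar w_i(a)=\mathbb E_{\theta\sim F_i}w_i(\theta,a_{-i})$ is a convex combination of members of $\mathcal H$. Buyer $i$'s current value is conditionally independent of the others' current effective bids. Removing the conditioning, we obtain
$$\Big|\mathbb E\sum_tw_i(\theta_{i,t},a_{-i,t})-C_i\Big|\le\beta,\qquad C_i=T\,\mathbb E\big[\mathbb E_{a\sim\otimes_jq_j}\bar w_i(a)\big].$$
The number $C_i$ depends only on the law of $(F_i,q_{-i})$. Announcements are simultaneous, so it does not depend on buyer $i$'s strategy.

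**Step 4.** Write buyer $i$'s utility in Round $t$, averaged over the auction's randomness, as $w_i(\theta_{i,t},a_{-i,t})+\gamma-\ell_{i,t}$. The shortfall $\ell_{i,t}$ is at least $\gamma$ if he is suspended and at least (7) otherwise.

Consider the following honest strategy. He announces a $q_i$ within total variation distance $1/T$ of the law of his rounded value. He then submits bids with law $q_i$ that equal his rounded value with probability at least $1-1/T$. Each $Z_{i,h}$ is now a martingale, whatever the others do. By the maximal Azuma inequality and a union bound, he is suspended with probability at most $1/T$. His expected total shortfall is thus at most $3$.

Comparing with this strategy and using Step 3, every $\Delta$-equilibrium satisfies
$$\mathbb E\sum_t\ell_{i,t}\le\Delta+2\beta+3=\xi T\qquad\text{for every }i.$$
In a uniformly random round, let $E$ be the event that nobody is suspended. Then $\Pr(E^c)\le n\xi/\gamma$. By (7) and the Cauchy–Schwarz inequality,
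$$\mathbb E\big[\mathbf 1_E\max_i|\theta_i-a_i|\big]\le\frac1T+n\sqrt{2\xi/\gamma}. \tag{8}$$
Including the bonuses, the regret per round is at most
$$\frac1e+(n+1)\gamma+\frac1T+n\sqrt{2\xi/\gamma}+\frac{n\xi}\gamma\le\frac1e+6n\gamma.\qquad\square$$

## B Additional Materials for Section 5

### B.1 Time-Varying Rules and Short Memory

*Proof of Theorem 5.* First let $L=1$, with $S_t$ used in Round $t$. Put $r=(\operatorname{Regret}(A,T,\Delta)+\Delta_0)/T$. Then $r>0$, and we may assume $r<1$.

Apply Lemma 3 to single-round Nash equilibria at the all-one profile. Their average revenue is at least $1-r>0$, so $\frac1T\sum_t\sum_ig_{i,t}(1)\le1$. Choose a buyer $i$ for whom the numbers $\gamma_t=g_{i,t}(1)$ have average at most $1/n$.

Let $U_t$ be the function $U_i$ of Section 3.1 for $S_t$. Properties (a)–(c) hold for each $S_t$, and $U_t$ is nonnegative, nondecreasing and 1-Lipschitz.

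Fix a $\theta$ at which all the $U_t$ are differentiable. A maximizer for $U_t(\theta)$ has $p\le\theta x\le U_t'(\theta)$. Give this maximizer weight $\min\{1,\gamma_t/U_t(\theta)\}$, read as $1$ if $U_t(\theta)=0$, and give the remaining weight to the point in (a). The mixture gives buyer $i$ at least $\min\{U_t(\theta),\gamma_t\}\ge g_{i,t}(\theta)$. By (c), it is enforceable and has revenue at most
$$y_t(\theta)=U_t'(\theta)\min\{1,\gamma_t/U_t(\theta)\}.$$
Lemma 3 therefore implies $\frac1T\sum_ty_t(\theta)\ge\theta-r$ for almost every $\theta$.

The substitution $z=U_t(\theta)$ gives $\int_0^1y_t(\theta)\,d\theta\le\psi(\gamma_t)$, where $\psi(\gamma)=\int_0^1\min\{1,\gamma/z\}\,dz$. The function $\psi$ is concave and nondecreasing, so
$$\frac{(1-r)^2}2\le\frac1T\sum_t\psi(\gamma_t)\le\psi(1/n)=\frac{1+\ln n}n.$$
This proves the first bound for $L=1$.

For general $L$, treat each block as one round. A message is now a pure plan that maps public histories within the block to messages. Allocations and payments are averaged over the block. There are finitely many plans, always passing is one of them, and any message that departs from a prescribed plan is observed. The proofs of Lemma 3, Theorem 1 and the case $L=1$ therefore apply to the $T/L$ blocks, with all totals multiplied by $L$. $\square$

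### B.2 Welfare Maximization

*Proof of Theorem 6.* **Part 1.** We follow Section 3.1. Lemma 3 holds with welfare as the last coordinate. Thus, for $r<1$ as in Step 2, every enforceable $\mu$ has welfare greater than $\max_j\theta_j-r$. In particular, $r>0$.

Revenue is nonnegative, so Nash equilibria at the all-zero and all-one profiles give $g_j(0)=0$ for all $j$ and $\sum_jg_j(1)\le1$. It follows that $(0,0)\in K_i$.

We now cap the allocation instead of the payment:
$$V(\theta)=\max\{\theta x-p:\ (x,p)\in K_i,\ x\le1-r\}\ge0.$$
Every maximizer has $\theta x\ge\theta-r$. If the cap binds, this holds because $\theta(1-r)\ge\theta-r$. Otherwise the point is a maximizer over all of $K_i$, and so it is enforceable.

Hence $V'(\theta)\ge1-r/\theta$ almost everywhere, and $V(1)\ge1-r+r\ln r$. As before, $V(1)<g_i(1)$, since otherwise the capped maximizer would be enforceable with welfare at most $1-r$. Summing over buyers gives $n(1-r+r\ln r)<1$, so $r>r_n^{\sf W}$.

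**Part 2.** Welfare equals revenue plus the buyers' total utility. By (4), expected welfare per round is at least $\mathbb EP-4n^{-3}$. The bounds in Step 4 of Section 3.2 absorb this term.

**Part 3.** Use the mechanism of Appendix A with the fixed reserve $1/T$. The incentive analysis is unchanged. When nobody is suspended, the welfare loss in a round is at most $\gamma+2\max_i|\theta_i-a_i|$. By (8), the regret per round is at most
$$\gamma+\frac2T+2n\sqrt{2\xi/\gamma}+\frac{n\xi}\gamma\le7n\gamma.$$
The bonuses total at most $n\gamma T$. $\square$
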